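# Adaptive Probing Policies for Overlapping Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the shortest of $n$ routes in a network with independent random edge lengths, using as few probes as possible. Bhaskara et al. [2020] gave an approximation algorithm for disjoint routes and left general networks open. We allow arbitrary overlaps and arbitrary length distributions, and show that the answer depends on what a probe reports. If it reports the length of each edge it covers, a polynomial-time greedy policy fails with probability at most $5\delta$, and makes $O(\log^4(n/\delta))$ times as many probes as the best policy that fails with probability $\delta$. If it reports only the total length of a route, no polynomial-time policy achieves a factor of $n^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm rests on a new structural theorem: under every product distribution, the identity of the shortest route has a coarse description that is informative and stable under noise.

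## 1 Introduction

A routing engine has two sources of information about travel times. Learned models give cheap but uncertain predictions, and a traffic server gives accurate values at a cost in latency. Bhaskara, Gollapudi, Kollias and Munagala [2020] formalized this trade-off. The predictions induce a distribution on the lengths, and a policy probes the server adaptively until it can name the shortest route with high probability.

Their guarantee holds for parallel edges, where route lengths are independent. Real routes share road segments, so their lengths are strongly dependent even when the segments are independent. They bridged this gap with experiments, and posed the independent edge model of Nikolova et al. [2006] as future work.

In this paper, we determine the approximability of finding the exact shortest route in that model, up to polylogarithmic factors for one kind of probe and $n^{\epsilon}$ factors for the other.

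### 1.1 Model and Results

There are $m$ edges with independent lengths, and $n$ candidate paths that may overlap in any way. A policy must name the shortest candidate. We compare with the optimal adaptive policy for the same instance, with no limit on its computation.

**Itemized Probes.** Suppose first that a probe returns the length of every edge it covers. The allowed probes may be the candidate paths, single edges, or any other family of edge sets. In Section 2, we give a greedy policy that loses a factor $O(\log^4(n/\delta))$ in probes and a factor $5$ in failure probability. The loss does not depend on the number of edges, the amount of overlap, or the range and shape of the distributions. The policy needs only polynomially many samples from these distributions.

**Stability of the Shortest Path.** Our main technical contribution is Theorem 2.4. It assigns to each path a unit vector, its *signature*, supported on the edges where the path differs from a reference set. Resampling a small multiple of a $1/\log n$ fraction of the edges may change the shortest path, but it barely moves the signature. It follows that whenever a cheap policy exists, some single probe makes measurable progress.

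**End-to-End Probes.** Suppose instead that probing a candidate path returns only its total length. On parallel edges the two kinds of probe coincide. In Section 3, we show that with overlaps, the trivial factor $n$ from probing every candidate is essentially the best possible in polynomial time.

### 1.2 Related Work

**Stochastic Probing.** For parallel edges, Bhaskara et al. [2020] lose a factor $O(\log^2(n/\delta))$ in probes and a constant factor in $\delta$, using adaptive submodularity [Golovin and Krause, 2011]. Al-Thani and Nagarajan [2025] obtain constant factors for a zero-error version, again for independent values. Ghuge et al. [2026] certify Boolean functions under certain correlations, and Diwan et al. [2026] identify minimum spanning trees with binary weights.

**Stochastic Shortest Paths.** The closest work on overlapping sums is by Megow and Schlöter [2023]. They find the lightest of $n$ sets, along with its weight, using single-element queries. Their ratio is $O(\tau^{-1}\log^2 n)$, where each weight lies in the upper half of a known interval with probability at least $\tau$, and the hidden constant depends on the intervals. They allow no error and compare with an offline optimum, so the two results are incomparable. Karntikoon et al. [2024] bound the absolute number of probes needed to estimate distances, under geometric assumptions on the graph.

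**Priced Information and Noise Stability.** Blanc, Lange and Tan [2021] evaluate any Boolean function $f$ of uniform bits, with error $O(\delta)$, within a factor $\mathrm{Inf}(f)/\delta^2$ of the optimal cost. By a bound of Kane [2014], this is $O(\sqrt{m\log n}/\delta^2)$ for deciding whether some path is shorter than a given threshold. We follow their plan of deducing an influential variable from a cheap policy, but use the revealment argument of Schramm and Steif [2010]. Splitting on noisy influences appears in Jones [2016] and Blanc et al. [2020]. The response of optimizers to noise in Gaussian models is studied by Chatterjee [2014]. Step 2 of our stability proof is in the spirit of isolation lemmas [Mulmuley et al., 1987, Beier and Vöcking, 2006], although we assume no anti-concentration of the lengths.

## 2 Independent Edge Model

Let $E$ be a set of $m$ edges, and let $\mathcal P$ be a family of $n\ge2$ candidate paths. We treat paths as subsets of $E$, so everything below also applies to matchings, trees and other set families. Write $x(P)=\sum_{e\in P}x_e$. Let $J(x)$ be the candidate minimizing $x(P)$, with ties broken by a fixed order on $\mathcal P$. We will use the following monotonicity property.

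> **(M)** If $J(x)=P$, then $P$ remains the minimizer when edges in $P$ are shortened and edges outside $P$ are lengthened.

**Stochastic Model.** The lengths $X_e$ are independent real random variables with arbitrary distributions. For instance, they may be the posteriors obtained from predictors with independent errors. We abbreviate $J(X)$ to $J$.

### 2.1 Adaptive Probing Strategies

Let $\mathcal A$ be a family of subsets of $E$ that covers $E$. Probing $A\in\mathcal A$ reveals $X_e$ for all $e\in A$. A *policy* probes adaptively, possibly using randomness, and then outputs a candidate. It *fails* if the output is not $J$.

Our algorithm knows $n$ (or an upper bound, which then replaces $n$ throughout). It uses a sampler for each $X_e$, a routine that computes $J(x)$, and a routine that finds the heaviest member of $\mathcal A$ under nonnegative edge weights. These routines are efficient for explicit lists, and for the family of all $s$–$t$ paths in an acyclic graph. Arithmetic on reals has unit cost.

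**Objective.** Let OPT be the infimum of the expected number of probes, over all policies that fail with probability at most $\delta$. Our main result is the following.

**Theorem 2.1.** *Let $0<\delta<1/5$ and $\Lambda=\log(n/\delta)$. There is a policy, using $\mathrm{poly}(m,1/\delta)$ samples, routine calls and operations, that fails with probability at most $5\delta$ and makes*
$$O\big(\Lambda^3\log(\Lambda/\delta)\big)\cdot\max\{1,\mathrm{OPT}\}$$
*probes in expectation.*

The objective differs from that of Bhaskara et al. [2020] in two ways. We seek the exact minimizer, as their experiments do, while their theorem also allows an additive tolerance. Also, we bound the overall failure probability, for both the benchmark and the algorithm, while they bound it conditionally on each final observation.

### 2.2 Background: Noise and Revealment

We use the Efron–Stein decomposition; see O'Donnell [2014, Chapter 8]. Let $|\cdot|$ be the Euclidean norm, and put $\|g\|^2=\mathbb E|g(X)|^2$. A bounded vector-valued function $f$ of $X$ is an orthogonal sum $\sum_{S\subseteq E}f_S$. Here $f_S$ depends only on $X_S$, and has mean zero in each coordinate of $S$. In particular, $\mathbb E[f\mid X_U]=\sum_{S\subseteq U}f_S$.

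A *$\rho$-noisy copy* $Y$ of $X$ resamples each edge independently with probability $\rho$. It satisfies $\mathbb E\langle f(X),f(Y)\rangle=\sum_S(1-\rho)^{|S|}\|f_S\|^2$. The *noisy influence* of an edge and of a set of edges are
$$I_e=\sum_{S\ni e}(1-\rho)^{|S|-1}\|f_S\|^2,\qquad I(A)=\sum_{e\in A}I_e .$$
They can be estimated by sampling, because
$$I_e=\mathbb E[\langle f(X),f(Y)\rangle\mid e\text{ kept}]-\mathbb E[\langle f(X),f(Y)\rangle\mid e\text{ resampled}].\tag{1}$$

The next lemma is the argument of Schramm and Steif [2010], in the form that we need.

**Lemma 2.2.** *Let $\mathcal T$ be the transcript of a policy, including its coins, and let $T$ be the set of edges it reveals. For $j\ge1$, let $f^{=j}=\sum_{|S|=j}f_S$. Then*
$$\mathbb E\big|\mathbb E[f^{=j}\mid\mathcal T]\big|^2\le\sum_{|S|=j}\|f_S\|^2\sum_{e\in S}\Pr[e\in T].$$

*Proof.* Given $\mathcal T$, the edges outside $T$ are independent and have their original laws. Decompose $f^{=j}$ as a function of these edges. Its constant term is $\mathbb E[f^{=j}\mid\mathcal T]$. Its terms of degree $j$ are the $f_S$ with $|S|=j$ and $S\cap T=\emptyset$. Hence
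$$\mathbb E\big[|f^{=j}|^2\mid\mathcal T\big]\ge\big|\mathbb E[f^{=j}\mid\mathcal T]\big|^2+\sum_{|S|=j,\ S\cap T=\emptyset}\|f_S\|^2 .$$
Take expectations, and apply a union bound to $\Pr[S\cap T\ne\emptyset]$. $\square$

### 2.3 A Stable Surrogate for the Shortest Path

On parallel edges, progress can be measured by the expected number of paths that beat the best one seen. With overlaps, this surrogate overcounts.

**Example 1.** *A default path has length $1$. Each of $k$ gate edges has length $0$ with probability $\delta/k$, and length $2$ otherwise. Each gate lies on its own group of $10k$ paths, whose other edges have length $0$. Returning the default at once fails with probability at most $\delta$. Yet every unprobed gate contributes $10\delta$ to the surrogate, so bringing it below $4\delta$ usually takes $k=\Theta(\sqrt n)$ path probes.*

Tracking the optimal *length* does not work either. If two candidates share all but two edges, then two edge probes identify the winner, while its length may depend on all $m$ edges. We therefore build a surrogate from the identity of the winner.

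For $w\ge 0$, let $\kappa_r(w)=\min\{1,w^2/r^2\}$ when $r>0$, and let $\kappa_0(w)=\mathbf 1[w>0]$. Let $X'$ be an independent copy of $X$, and put $W_e=|X_e-X'_e|$. A *profile* is a collection of continuous nonincreasing functions $\omega_e:[0,\infty)\to[0,1]$, tending to $0$, such that
$$|\omega_e(r)-\mathbb E\,\kappa_r(W_e)|\le 1/m\quad\text{for all } e\text{ and } r.\tag{2}$$
Thus $\omega_e(r)$ measures how much $e$ fluctuates at scale $r$. Write $\omega(S,r)=\sum_{e\in S}\omega_e(r)$.

**Definition 2.3** (Signature). *Fix a profile, a reference set $R\subseteq E$ and a number $K>0$. For $P\in\mathcal P$, let $P^\circ=P\triangle R$. The* scale *of $P$ is*
$$r_P=\min\{r\ge0:\ \omega(P^\circ,r)\le K\}.$$
*The* signature *$\phi(P)\in\mathbb R^E$ is zero outside $P^\circ$, and for $e\in P^\circ$ it is*
$$\phi(P)_e=\sqrt{\frac1K\left(\omega_e(r_P)+\frac{K-\omega(P^\circ,r_P)}{|P^\circ|}\right)} .$$

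If $r_P>0$, then $\omega(P^\circ,r_P)=K$ by continuity. If $P=R$, the scale and the signature are zero. Every other signature is a nonnegative unit vector. Hence $|\phi(P)-\phi(Q)|^2\le2$ for all $P,Q$.

**Theorem 2.4** (Stability). *For every $\gamma\in(0,1)$ there is a constant $C\ge 2$ with the following property. Let $\eta\in(0,1)$, $K\ge C\ln(n/\eta)$ and $\rho\le 1/(CK)$. Then for every family of $n$ sets, product distribution, profile and reference set $R$, a $\rho$-noisy copy $Y$ of $X$ satisfies*
$$\mathbb E\,|\phi(J(X))-\phi(J(Y))|^2\le\gamma\Pr[J(X)\ne R]+\eta .$$

The proof has two parts. Noise rarely moves the winner's length, relative to $R$, by more than its scale. And a path with a very different signature is rarely within that distance of the winner. Both parts treat each winner at its own scale, so the number of different scales does not matter.

*Proof.* Let $v=\Pr[J(X)\ne R]$ and $\beta=\gamma/20$. Let $F$ contain each edge independently with probability $\rho$. Set $Y_e=X'_e$ on $F$, and $Y_e=X_e$ elsewhere. Given the unordered pairs $\{X_e,X'_e\}$, independent fair coins decide whether each $X_e$ is the shorter or the longer value. (We toss the coin even if the two values are equal.)

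For a path $P$, put $\sigma_e=+1$ if $e$ *favors* $P$. This means that $e\in P$ and $X_e$ is the shorter value, or that $e\notin P$ and $X_e$ is the longer value. Otherwise put $\sigma_e=-1$. Also put $u_e=\sqrt{\kappa_{r_P}(W_e)}$. Both quantities depend on $P$. Let $\mathcal G$ be the event that the following hold for every $P$.

- **(G1)** $\sum_{e\in P^\circ}u_e^2\le4K$.
- **(G2)** $\big|\sum_{e\in P^\circ:\,W_e\le r_P}\sigma_eu_e\big|\le K$.
- **(G3)** For every $Q\in\mathcal P$ with $\omega(P^\circ\setminus Q^\circ,r_P)\ge\beta K$, we have $\sum_{e\in P^\circ\setminus Q^\circ:\,\sigma_e=1}u_e^2\ge\beta K/8$.

The sums in (G1) and (G3) have independent terms in $[0,1]$. By (2), the first has mean at most $K+1\le2K$, and the second has mean at least $(\beta K-1)/2\ge\beta K/4$. By Chernoff bounds, they violate their conditions with probability at most $e^{-2K/3}$ and $e^{-\beta K/32}$. Given pairs that satisfy (G1), Hoeffding's inequality shows that (G2) fails with probability at most $2e^{-K/8}$. A union bound over $P$ and $Q$ gives $\Pr[\neg\mathcal G]\le\eta/8$ when $C$ is large.

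**Step 1: the winner moves little.** Define the *drift* of $P$ by
$$D_P=\big(Y(P)-Y(R)\big)-\big(X(P)-X(R)\big)=\sum_{e\in P^\circ\cap F}\sigma_eW_e .$$
Fix pairs and coins in $\mathcal G$. This determines $P=J(X)$ and leaves $F$ random. If $P=R$, the drift is zero.

Otherwise, by (G1), at most $4K$ edges of $P^\circ$ have $W_e>r_P$. The set $F$ contains one of them with probability at most $4\rho K$. The remaining edges contribute $r_P\sum\sigma_eu_e\mathbf 1[e\in F]$. By (G1) and (G2), this last sum has second moment at most $4\rho K+(\rho K)^2\le5\rho K$. Markov's inequality now gives
$$\Pr\big[\mathcal G\text{ and }|D_{J(X)}|>r_{J(X)}\big]\le9\rho K\,v .\tag{3}$$

**Step 2: the winner is isolated.** Call $X$ *contested* if $P=J(X)$ has $r_P>0$, and some $Q\in\mathcal P$ satisfies
$$\omega(P^\circ\setminus Q^\circ,r_P)\ge\beta K\qquad\text{and}\qquad X(Q)\le X(P)+2r_P .$$
We claim that
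$$\Pr[\mathcal G\text{ and }X\text{ is contested}]\le2\beta v+\eta/8 .\tag{4}$$

Fix pairs satisfying (G1), and a path $P$ with $r_P>0$. Let $\mathcal C$ be the set of coin outcomes for which $J=P$, and let $p$ be its probability. Paths with $p<\eta/(8n)$ contribute at most $\eta/8$ to (4) in total, so assume $p\ge\eta/(8n)$.

We perturb the coins against $P$. Let $\theta=80/(\beta K)$, which is at most $1/2$ for large $C$. Independently for each $e\in P^\circ$, set $\sigma_e$ to $-1$ with probability $\theta u_e$. Let $\tilde p$ be the probability that the perturbed outcome lies in $\mathcal C$. By (M), the perturbation never moves an outcome into $\mathcal C$. So $p-\tilde p$ is exactly the probability of moving out of $\mathcal C$.

We first show that this probability is small. The perturbed coins have density $\prod_{e\in P^\circ}(1-\theta u_e\sigma_e)$ relative to fair coins. Let $V=\sum_{e\in P^\circ}u_e\sigma_e$. For every $a>0$, Jensen's inequality and (G1) give
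$$e^{a\,\mathbb E[V\mid\mathcal C]}\le\mathbb E[e^{aV}]/p\le e^{2a^2K}/p .$$
Optimizing over $a$ gives $\mathbb E[V\mid\mathcal C]\le\sqrt{8K\ln(1/p)}$. Now apply Jensen's inequality to the density, using $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$:
$$\tilde p\ \ge\ p\,\exp\Big(-\theta\sqrt{8K\ln(1/p)}-4\theta^2K\Big)\ \ge\ (1-\beta)\,p .$$
The last step holds for large $C$, because $\ln(1/p)\le4\ln(n/\eta)\le4K/C$.

We next show that contested outcomes are likely to move out. Take a contested outcome in $\mathcal C\cap\mathcal G$, with rival $Q$. No perturbed edge decreases $X(P)-X(Q)$. An edge of $P^\circ\setminus Q^\circ\subseteq P\triangle Q$ whose sign changes increases it by $W_e\ge r_Pu_e$. Let $\Sigma$ be the sum of $u_e$ over these edges. By (G3), it has mean $\mu\ge\theta\beta K/8=10$, and its variance is at most $\mu$. Hence
$$\Pr[\Sigma\le2]\le\mu/(\mu-2)^2<1/2 .$$
When $\Sigma>2$, the path $Q$ becomes strictly shorter than $P$, and the outcome leaves $\mathcal C$.

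So the contested outcomes in $\mathcal C\cap\mathcal G$ have probability at most $2(p-\tilde p)\le2\beta p$. Sum over the paths with $r_P>0$, none of which equals $R$, and average over the pairs. This proves (4).

**Step 3: the signatures are close.** Call $(X,Y)$ *bad* if $X$ is contested or $|D_{J(X)}|>r_{J(X)}$. By (3) and (4), this has probability at most $(9\rho K+2\beta)v+\eta/4$. The same bound holds for $(Y,X)$, which has the same law.

Suppose neither is bad. Let $P=J(X)$ and $Q=J(Y)$, and assume by symmetry that $r_P\ge r_Q$. Then
$$X(Q)-X(P)=Y(Q)-Y(P)+D_P-D_Q\le2r_P .$$
If $r_P=0$, both drifts vanish. The two paths then compare in the same way under $X$ and $Y$, so $P=Q$.

If $r_P>0$, then $\omega(P^\circ\setminus Q^\circ,r_P)<\beta K$, because $X$ is not contested. Since $\omega_e(r_Q)\ge\omega_e(r_P)$, we get
$$\langle\phi(P),\phi(Q)\rangle\ge\omega(P^\circ\cap Q^\circ,r_P)/K>1-\beta .$$
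In this case neither path equals $R$, and $|\phi(P)-\phi(Q)|^2\le2\beta$. Altogether,
$$\mathbb E|\phi(J(X))-\phi(J(Y))|^2\le2\beta v+4\big((9\rho K+2\beta)v+\eta/4\big)\le\gamma v+\eta$$
once $C\ge72/\gamma$. $\square$

### 2.4 The GREEDY Algorithm

Apply Theorem 2.4 with $\gamma=1/200$ and $\eta=\delta/20000$. Set
$$K=C\ln(n/\eta),\qquad d=\lceil CK\rceil=O(\Lambda),\qquad\rho=1/d .$$
After any sequence of probes, the lengths are still independent, with the revealed edges now constant. All quantities below refer to this conditional distribution. Given $R$ and a profile, let $f(X)=\phi(J(X))$ and $v=\Pr[J\ne R]$, and let $I_e$ be the noisy influences of $f$.

GREEDY makes the probe with the largest noisy influence. It takes a guess $B\ge1$ for OPT, which we later choose by simulation.

---

**Algorithm 1** GREEDY$(B)$

Set $\alpha=\delta/(4000\,dB)$, and repeat the following with fresh samples.

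1. Estimate every $\Pr[e\in J]$ to within $0.01$. Let $R$ be the set of edges whose estimate exceeds $1/2$.
2. Let $\omega_e(r)$ be the average of $\kappa_r$ over enough samples of $W_e$ to ensure (2). This defines $\phi$ and $f$.
3. Compute an estimate $\hat v$ within $\delta/100$ of $v$. Using (1), compute estimates $\hat I_e\ge0$ within $\alpha/(4m)$ of $I_e$, with $\hat I_e=0$ for revealed edges.
4. Find $A\in\mathcal A$ that maximizes $\hat I(A)$.
5. If $\hat v\le\delta/50$ or $\hat I(A)\le\alpha$, return $R$ (or any candidate, if $R\notin\mathcal P$). Otherwise probe $A$.

---

Call an iteration *accurate* if all its estimates meet their tolerances. The analysis uses two claims, which are proved in Appendix A. The first says that a cheap policy forces some probe to be influential.

**Claim 1.** *Consider an accurate iteration with $v\ge\delta/100$. Suppose that, under the current distribution, some policy makes $k$ probes in expectation and fails with probability at most $v/4.5$. Then*
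$$k\cdot\max_{A\in\mathcal A}I(A)\ge v/(300d).$$

The signature changes from one iteration to the next, so we need a potential that does not refer to it. Let $U$ contain each edge independently with probability $1-\rho$, and let
$$\Psi=H(J\mid U,X_U)$$
be the entropy, in nats, that $J$ would retain if the edges of $U$ were revealed for free.

**Claim 2.** *In an accurate iteration with $v\ge\delta/100$, probing $A$ decreases $\Psi$ by at least $\rho I(A)$ in expectation. Moreover, $\rho\delta/300\le\Psi\le vL$, where $L=\ln(300n/\delta)$.*

Roughly, each probe therefore removes a $1/O(d^2L\cdot\mathrm{OPT})$ fraction of the potential. Appendix A.3 turns this into a proof of Theorem 2.1, accounting for the way our observations change the benchmark's conditional cost and error.

*Remark.* Some dependence on $n$ is unavoidable. Given a set cover instance on $N$ elements, create a one-edge path for each element. Let it beat a fixed default path with probability $p=1/(2N)$. The probes are the given sets, together with the default edge, and $\delta=p/20$. A cover gives a policy that never fails. Conversely, fix the coins of a policy, and suppose it stops without a cover when every element edge is long. Then it fails with probability at least $p(1-p)^{N-1}\ge p/2$. So a policy with failure probability $5\delta=p/4$ probes a cover with probability at least $1/4$. By Dinur and Steurer [2014], a factor $o(\log n)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

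## 3 Routing with End-to-End Probes

We now let a probe name a candidate $P$ and return only $X(P)$. In this section, OPT refers to such policies.

**Theorem 3.1.** *Fix $\epsilon\in(0,1)$ and $c\ge1$, and let $\delta=1/(200c^2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy fails with probability at most $c\delta$ and makes at most $n^{1-\epsilon}\max\{1,\mathrm{OPT}\}$ probes in expectation on all instances. This holds for explicitly listed paths in a series-parallel graph, with independent integer lengths of polynomial size.*

We reduce from the closest codeword problem.

**Theorem 3.2** (Song; see Gao [2026, Theorem 1.1]). *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate within $N^{1-\epsilon}$ the distance from a given word to a given binary linear code of length $N$.*

In the equivalent syndrome form, we are given $b_0,b_1,\dots,b_N\in\mathbb F_2^h$ with $h\le N$. We seek the least number $w$ of vectors among $b_1,\dots,b_N$ that sum to $b_0$. We may assume $1\le w\le N$.

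*Proof of Theorem 3.1.* Let $q=1/(10c)$, so that $\delta=q^2/2$. Let $\ell=\lceil\log_2(2N+1)\rceil$. The instance consists of the following parts.

- A *default* path, of length $2$.
- $2N$ *needles*, with distinct nonzero $\ell$-bit labels. Each is a one-edge path. It is *short* (length $1$) with probability $q/(2N)$, and has length $4$ otherwise.
- *Mask* edges $(a,j)$ for $a\in[\ell]$ and $j\in[h]$, each uniform on $\{0,1\}$.
- *Test* paths $T_{a,i}$ for $a\in[\ell]$ and $0\le i\le N$. The path $T_{a,i}$ contains the masks $(a,j)$ with $b_i(j)=1$, and a private edge uniform on $\{4,6,\dots,2M+2\}$. The path $T_{a,0}$ also contains every needle whose label has bit $a$ equal to $1$.

There are $n=O(N\log N)$ candidates, and we take $M=\lceil500nN/q\rceil$. To obtain a graph, place all these edges in series, each in parallel with an edge of length zero. The shortest candidate is a short needle if there is one, and is the default otherwise.

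**Upper bound on OPT.** For each $a$, probe $T_{a,0}$ and the $w$ tests given by an optimal solution. The masks cancel modulo $2$. Hence the parity of the sum of the answers is bit $a$ of the XOR of the labels of the short needles. This identifies $J$ unless two or more needles are short, which has probability at most $q^2/2$. So $\mathrm{OPT}\le\ell(w+1)$.

**Lower bound for every policy.** The non-private edges of a test sum to at most $9N$. In an *ideal* instance, replace this sum by its parity. Given the masks and needles, this changes the law of each answer by at most $5N/M$ in total variation. So the two instances can be coupled to agree on the needles and all answers, except with probability $q/100$.

In the ideal instance, fix any set of at most $w$ probes. If it contains $T_{a,0}$, then it contains at most $w-1$ other tests $T_{a,i}$, and $b_0$ is outside the span of their vectors. So some $z\in\mathbb F_2^h$ has $\langle z,b_0\rangle=1$ and is orthogonal to those vectors. Adding $z$ to the masks $(a,\cdot)$ preserves their law, and among the probed tests it flips only the parity of $T_{a,0}$. Thus the joint law of these test answers does not depend on the needles.

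The likelihood of an adaptive transcript is determined by the answers to the fixed set of probes that it contains. So given any transcript with at most $w$ probes, the unprobed needles have their prior law, and there are at least $N$ of them. If the transcript shows no short needle, every output fails with conditional probability at least $q/3$. Indeed, the default fails with probability at least $1-e^{-q/2}\ge q/3$, and any other output fails with probability at least $1-q/(2N)$.

Now suppose a policy makes at most $w/2$ probes in expectation. In the ideal instance, it stops within $w$ probes without seeing a short needle with probability at least $1/2-q/100-q\ge0.39$. Its true failure probability is therefore at least
$$0.39\,q/3-q/100=0.12\,q>c\delta .$$

A policy as in the theorem must therefore make between $w/2$ and $n^{1-\epsilon}\ell(w+1)$ probes in expectation. Estimating this expectation by simulation approximates $w$ within $O(n^{1-\epsilon}\log N)$, which is at most $N^{1-\epsilon/2}$ for large $N$. Theorem 3.2 then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

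## 4 Conclusion

With independent edges and itemized answers, overlap between routes costs only a polylogarithmic factor. With end-to-end answers, it rules out essentially every nontrivial guarantee. This suggests that a traffic server should report travel times segment by segment.

Several questions remain. There is a gap between our upper bound and the logarithmic lower bound. Our guarantee weakens when $\log n$ is polynomial in $m$, as for all paths across a grid. We also make no claim against a benchmark that may return any one of many tied or nearly tied paths.

## References

- H. Al-Thani and V. Nagarajan. Identifying approximate minimizers under stochastic uncertainty. arXiv:2504.17019, 2025.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- A. Bhaskara, S. Gollapudi, K. Kollias and K. Munagala. Adaptive probing policies for shortest path routing. *NeurIPS*, 2020.
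- G. Blanc, N. Gupta, J. Lange and L.-Y. Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. *NeurIPS*, 2020.
- G. Blanc, J. Lange and L.-Y. Tan. Query strategies for priced information, revisited. *SODA*, 2021.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
- H. Diwan, L. Hellerstein, S. Khanna and J. Song. Stochastic minimum spanning tree identification with binary weights. arXiv:2610.40844, 2026.
- S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.
- R. Ghuge, J. Moondra and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.
- D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.
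- C. Jones. A noisy-influence regularity lemma for Boolean functions. arXiv preprint, 2016.
- D. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.
- K. Karntikoon, Y. Shen, S. Gollapudi, K. Kollias, A. Schild and A. Sinop. First passage percolation with queried hints. arXiv:2403.10640, 2024.
- N. Megow and J. Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. *IPCO*, 2023.
- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- E. Nikolova, J. Kelner, M. Brand and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. *ESA*, 2006.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 2010.

## A Omitted Proofs

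### A.1 Proof of Claim 1

We have $\|f\|^2=v$. The coordinate $f_e$ vanishes unless $e\in J\triangle R$, which has probability at most $0.51$ by the choice of $R$. By Cauchy–Schwarz, $(\mathbb Ef_e)^2\le0.51\,\mathbb Ef_e^2$. Summing over $e$,
$$\|f-\mathbb Ef\|^2\ge0.49\,v .\tag{5}$$

Let $\mathcal T$ be the transcript of the given policy, $T$ its set of revealed edges, and $\hat J$ its output. Conditional expectation minimizes squared error, so
$$\mathbb E\big|f-\mathbb E[f\mid\mathcal T]\big|^2\le\mathbb E|\phi(J)-\phi(\hat J)|^2\le2v/4.5 .$$
Together with (5), this gives
$$\mathbb E\big|\mathbb E[f\mid\mathcal T]-\mathbb Ef\big|^2\ge0.04\,v .\tag{6}$$

Write $f-\mathbb Ef=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}=\sum_{j=1}^df^{=j}$. For $|S|>d$, we have $2(1-(1-\rho)^{|S|})\ge1$. So Theorem 2.4 and $v\ge\delta/100$ give
$$\|f^{\rm hi}\|^2\le\mathbb E|f(X)-f(Y)|^2\le v/200+\delta/20000\le0.01\,v .$$
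Let $I^*=\max_AI(A)$. By Cauchy–Schwarz, Lemma 2.2, and $(1-\rho)^{d-1}\ge1/3$,
$$\mathbb E\big|\mathbb E[f^{\rm lo}\mid\mathcal T]\big|^2\le d\sum_{j=1}^d\mathbb E\big|\mathbb E[f^{=j}\mid\mathcal T]\big|^2\le3d\,\mathbb E[I(T)]\le3dkI^* .$$
The last step holds because $T$ is the union of the probed sets. The triangle inequality in (6) now gives $0.2\sqrt v\le\sqrt{3dkI^*}+0.1\sqrt v$, which proves the claim. $\square$

### A.2 Proof of Claim 2

The expected decrease is $H(J\mid U,X_U)-H(J\mid U,X_{U\cup A})$. This is the expected relative entropy of the law of $J$ given $X_{U\cup A}$ with respect to its law given $X_U$.

If two laws on $\mathcal P$ are at total variation distance $\tau$, their relative entropy is at least $2\tau^2$ by Pinsker's inequality. Their means of $\phi$ differ by at most $\sqrt2\,\tau$. So the expected decrease is at least
$$\mathbb E\big|\mathbb E[f\mid X_{U\cup A}]-\mathbb E[f\mid X_U]\big|^2=\sum_S\Pr[S\subseteq U\cup A,\ S\not\subseteq U]\;\|f_S\|^2 .\tag{7}$$
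The event in (7) occurs if $U$ misses exactly one edge of $S$ and that edge lies in $A$. This has probability $|S\cap A|\,\rho(1-\rho)^{|S|-1}$. Hence (7) is at least $\rho I(A)$.

The bound (7) holds for any set of edges $A$. Taking $A=E$ and using (5) gives
$$\Psi\ge\rho\|f-\mathbb Ef\|^2\ge0.49\rho v\ge\rho\delta/300 .$$
Finally, Fano's inequality gives $\Psi\le H(J)\le v\ln(en/v)\le vL$. $\square$

### A.3 Proof of Theorem 2.1

**Sampling.** Every probe of GREEDY reveals a new edge, so there are at most $m$ probes and $m+1$ iterations. Steps 1 and 3 estimate means of bounded variables. In Step 2, $\kappa_r(w)$ is monotone in $w$ with values in $[0,1]$, so the Dvoretzky–Kiefer–Wolfowitz inequality gives (2) for all $r$ at once. Between consecutive sample values, $\omega(P^\circ,r)$ has the form $a+b/r^2$, so $r_P$ and $\phi(P)$ can be computed exactly.

Thus, with $\mathrm{poly}(m,B,1/\delta)$ samples, all iterations are accurate except with probability $\delta/(100m)$. We analyze the run that is halted at its first inaccurate iteration. The true run adds at most $\delta/100$ to the failure probability, and less than $1$ to the expected number of probes.

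**The benchmark.** Let $B^*$ be the least element of $\{1,2,4,\dots\}$ that exceeds OPT. Since $\mathcal A$ covers $E$, we have $B^*\le2\max\{1,\mathrm{OPT}\}\le2m$. Take a policy that fails with probability at most $\delta$ and makes at most $B^*$ probes in expectation. Stop it if it is about to exceed $\lambda=100B^*/\delta$ probes. By Markov's inequality, the resulting policy $\pi$ fails with probability at most $1.01\delta$.

Run $\pi$ on the same $X$ as GREEDY, with independent coins. Let $\mathcal F_i$ be the history of GREEDY up to and including the estimates of iteration $i$. Let $k_i$ and $\delta_i$ be the expected number of probes and the failure probability of $\pi$, conditioned on $\mathcal F_i$. These are exactly its cost and error under the distribution of iteration $i$, so Claim 1 applies to them. Both sequences are martingales.

**Failure probability when $B=B^*$.** Suppose GREEDY returns in an accurate iteration $i$. It then fails with conditional probability at most $v$. By the stopping rule, either $v\le0.03\delta$ or $\max_AI(A)\le5\alpha/4$. In the second case, Claim 1 shows that $v<\delta/100$, or $v<4.5\delta_i$, or $v\le375\,d\alpha k_i$. In all cases,
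$$v\le0.03\delta+4.5\,\delta_i+375\,d\alpha\,k_i .$$
By optional stopping, and adding the sampling error, GREEDY$(B^*)$ fails with probability at most
$$\big(0.03+4.5\cdot1.01+375/4000+0.01\big)\delta\le4.7\delta .$$

**Number of probes when $B\le B^*$.** Let $Z$ be the number of probes made by $\pi$, plus $\lambda$ if $\pi$ fails. Then
$$Z\le2\lambda,\qquad\mathbb EZ\le102B^*,\qquad Z_i:=\mathbb E[Z\mid\mathcal F_i]=k_i+\lambda\delta_i .$$
Suppose an accurate iteration $i$ probes $A$. Then $v\ge\delta/100$ and $I(A)\ge3\alpha/4$. Also $\max_{A'}I(A')\le I(A)+\alpha/2\le2I(A)$. We claim that
$$Z_i\,I(A)\ge v/(600d).\tag{8}$$
If $\delta_i\le v/4.5$, this follows from Claim 1. Otherwise $Z_i\ge\lambda v/4.5$, and $\lambda\alpha\ge1/(40d)$ gives $Z_iI(A)\ge v/(240d)$.

Put $g_i=\rho I(A)/(vL)$ for such an iteration, and $g_i=0$ once the run has stopped. Let $G=\sum_ig_i$. By (8), every probing iteration has $1\le600d^2L\,g_iZ_i$. Since $g_i$ is $\mathcal F_i$-measurable,
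$$\mathbb E[\text{number of probes}]\le600d^2L\sum_i\mathbb E[g_iZ_i]=600d^2L\;\mathbb E[ZG].\tag{9}$$

It remains to bound the tail of $G$. Let $\Psi_i$ be the potential in iteration $i$, held fixed after the run stops. By Claim 2, $g_i\le1$ and $\mathbb E[\Psi_{i+1}\mid\mathcal F_i]\le(1-g_i)\Psi_i$. Hence $\Psi_i\exp(\sum_{j<i}g_j)$ is a nonnegative supermartingale whose initial value is at most $\ln n$. By the maximal inequality, it ever exceeds $e^z\ln n$ with probability at most $e^{-z}$.

In the last probing iteration, $\Psi_i\ge\rho\delta/300$. Therefore, for all $z\ge0$,
$$\Pr\big[G>1+\ln(300\,d\ln n/\delta)+z\big]\le e^{-z}.$$
Let $L'=1+\ln(300\,d\ln n/\delta)+\ln(1/\delta)=O(\log(\Lambda/\delta))$. Integrating the tail gives $\mathbb E(G-L')_+\le\delta$, and so
$$\mathbb E[ZG]\le L'\,\mathbb EZ+2\lambda\delta\le(102L'+200)B^* .$$
By (9), GREEDY$(B)$ makes $O(\Lambda^3\log(\Lambda/\delta))\,B^*$ probes in expectation.

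**Choosing $B$.** For each power of two $B$ with $1\le B\le2m$, simulate GREEDY$(B)$ on sampled lengths, which uses no real probes. Estimate its failure probability to within $0.1\delta$. With polynomially many simulations, all these estimates are correct except with probability $\delta/(10m)$. Run GREEDY with the least $B$ whose estimate is at most $4.8\delta$, or with $B=1$ if there is none.

When the estimates are correct, the chosen $B$ is at most $B^*$, and its failure probability is at most $4.9\delta$. Incorrect estimates add at most $0.1\delta$ to the failure probability, and less than $1$ to the expected number of probes. This completes the proof. $\square$
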